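# Empirical likelihood for block designs with many treatments and many hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, MacEachern and Peruggia showed that a fixed set of empirical likelihood statistics, from a block design with a fixed number of treatments, has a multivariate chi-square limit. We determine how far this calibration extends. Suppose that blocks have bounded size, errors are sub-Gaussian and nondegenerate, and each treatment is replicated at least $r$ times. For $m$ linear hypotheses of rank at most $q_*$, we bound the error in the joint distribution by a constant multiple of
$$\{\log^3(2mr)/r\}^{1/2}+\{q_*\log(2m)\}^{1/2}/r.$$
The number of treatments, the number of blocks and the correlations between tests do not enter. The calibration is uniformly valid if and only if $\log m=o(r^{1/3})$ and $q_*\log(2m)=o(r^2)$. The bound carries over to the generalized family-wise error rate of the asymptotic Monte Carlo procedure. For bounded $m$ and $q_*$, uniformly integrable squared errors suffice for validity.

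**Keywords:** Block design; Family-wise error rate; Gaussian coupling; Multivariate chi-square distribution; Nuisance parameters.

**AMS Subject Classification:** 62G10; 62G20; 62J15; 62K10.

## 1. Introduction

Variety trials and screening experiments often compare many treatments in small blocks. Each treatment appears in a small fraction of the blocks, and the comparisons of interest may outnumber the observations. An approximation derived for a fixed set of treatments gives little guidance on how much replication such an experiment needs.

Empirical likelihood (Owen 1990) provides tests and confidence regions without a parametric model. Kim, MacEachern and Peruggia (2023), henceforth KMP, developed it for multiple testing in general block designs. Their Theorem 3.1 gives a multivariate chi-square limit for $m$ profile empirical likelihood statistics, and their asymptotic Monte Carlo (AMC) procedure simulates from an estimate of that limit. Both $m$ and the number $p$ of treatments are fixed, and every treatment must occur in a positive fraction of the $n$ blocks. No error bound is given.

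In growing dimension, the statistic for one simple hypothesis has been studied by Hjort, McKeague and Van Keilegom (2009) and by Chen, Peng and Qin (2009). Shen and Xu (2026) recently reached $p=o\{(n/\log n)^{2/3}\}$, close to the parametric rate of Portnoy (1988). They assume uniformly sub-Gaussian standardized estimating functions. This fails in sparse designs, where the nonzero entries have order $(n/r)^{1/2}$. Chang, Chen, Tang and Wu (2021) accommodate many nuisance parameters through sparsity and a transformation of the estimating equations, rather than by profiling.

For $m$ linear statistics with arbitrary correlations, Chernozhukov, Chetverikov, Kato and Koike (2022) obtained a Gaussian approximation with error of order $\{\log^5(mn)/n\}^{1/4}$. Nearly root-$n$ rates are available under nondegeneracy conditions on the correlations (Chernozhukov, Chetverikov and Koike 2023; Fang, Koike, Liu and Zhao 2023). These results do not control the error due to profiling, nor do they cover quadratic forms of large rank.

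This article gives a finite-sample version of the KMP theorem for linear hypotheses in block designs. The number of treatments is unrestricted, the hypotheses need not be sparse, and their number and ranks may grow together. The bound yields two growth conditions, and we prove that both are necessary, with no logarithmic gap. The proof has two main parts. One is a global estimate for the nonconvex profile problem. The other is a single Gaussian coupling whose accuracy, for every linear form and every projection of rank at most $r^2$, does not depend on $p$. The coupling builds on Otto and Villani (2000), Bonis (2020) and Fang and Koike (2023).

Section 2 sets out the notation, and Section 3 states and illustrates the main results. Section 4 treats multiple testing, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. General block designs

There are $p$ treatments and $n$ blocks. Block $i$ has binary incidence vector $c_i$ and size $b_i$, and we write $k\in i$ if $c_{ik}=1$. Treatment $k$ occurs in the set $\mathcal B_k$ of blocks and has replication $r_k=|\mathcal B_k|$. We observe
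$$X_{ik}=\theta_{0k}+e_{ik},\qquad k\in i.$$
The vectors $e_i=(e_{ik})_{k\in i}$ are independent with mean zero. They need not be identically distributed, and dependence within a block is allowed. The design, the distributions and the hypotheses may all change with $n$.

Let $\bar X$ be the vector of treatment means. Put $\bar e=\bar X-\theta_0$ and $M=\operatorname{Var}(\bar X)$.

### 2.2. Empirical likelihood for block designs

Following KMP, we use $g(X_i,\theta)=(X_i-\theta)\circ c_i$ for $\theta\in\mathbb R^p$. Minus twice the log empirical likelihood ratio is
$$l_n(\theta)=\inf\Big\{\Delta(w):w\in(0,\infty)^n,\ \sum_iw_ig(X_i,\theta)=0\Big\},\qquad \Delta(w)=2\sum_i(w_i-1-\log w_i),\tag{1}$$
with $\inf\emptyset=\infty$. This is the usual definition, because the constraint is invariant under rescaling $w$ and the optimal rescaling has $\sum_iw_i=n$.

### 2.3. Multiple testing

Let $H_j=\{\theta:J_j\theta=\tau_j\}$, $j=1,\dots,m$, where $J_j$ has full row rank $q_j$. Put $q=(q_1,\dots,q_m)$, $q_*=\max_jq_j$ and $H_0=\bigcap_jH_j$. The test statistics are
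$$T_{nj}=\inf_{\theta\in H_j}l_n(\theta),\qquad T_n=(T_{n1},\dots,T_{nm}).$$
The infimum is not restricted to a neighborhood of $\theta_0$.

The generalized family-wise error rate (gFWER) is the probability of at least $v$ false rejections. Accordingly, let $N_x(T)=\#\{j:T_j>x_j\}$ and define
$$\mathcal D_v(T',T)=\sup_{x\in[-\infty,\infty]^m}\big|P\{N_x(T')\ge v\}-P\{N_x(T)\ge v\}\big|.$$
In particular, $\mathcal D_1$ is the Kolmogorov distance between joint distribution functions.

## 3. Asymptotics for multiple testing

### 3.1. Multivariate chi-square calibration

The approximating law is that of KMP, evaluated at the exact covariance matrix.

**Definition 1.** Let $G\sim N(0,I_p)$ and $O_j=(J_jMJ_j^\top)^{-1/2}J_jM^{1/2}$. Put $T_j=|O_jG|^2$. The vector $T=(T_1,\dots,T_m)$ has the multivariate chi-square distribution $\chi^2(m,q,R)$ of Dickhaus (2014), where $R$ has blocks $O_jO_l^\top$.

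We use three conditions, with fixed constants $b$ and $K$.

**Condition 1.** $b_i\le b$ for every block, and $r_k\ge r\ge1$ for every treatment.

**Condition 2.** $\operatorname{Var}(e_i)\succeq K^{-1}I$ for every block.

**Condition 3.** $E\exp(e_{ik}^2/K)\le2$ whenever $k\in i$.

Condition 1 requires neither balance nor connectedness. Condition 2 concerns only responses within a block. It makes $M$ positive definite but allows $R$ to be singular. Condition 3 is relaxed in Theorem 3.3. Put
$$\epsilon_n=\Big\{\frac{\log^3(2mr)}{r}\Big\}^{1/2}+\frac{\{q_*\log(2m)\}^{1/2}}{r}.$$

**Theorem 3.1.** *Under $H_0$ and Conditions 1–3, for all $n$, $p$, $m$ and $1\le v\le m$,*
$$\mathcal D_v(T_n,T)\le Cv\epsilon_n,$$
*where $C$ depends only on $b$ and $K$.*

Let $\mathcal D^*(r,q_*,m)$ be the supremum of $\mathcal D_1(T_n,T)$ over all designs and distributions satisfying Conditions 1–3, and over all families of at most $m$ true hypotheses of rank at most $q_*$.

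**Theorem 3.2.** *Fix $b\ge1$ and $K\ge6$. Let $r\to\infty$, with $m$ and $q_*$ depending on $r$. Then $\mathcal D^*(r,q_*,m)\to0$ if and only if*
$$\log m=o(r^{1/3})\qquad\text{and}\qquad q_*\log(2m)=o(r^2).\tag{2}$$
*Both conditions are already necessary in equally replicated one-way layouts with two-point errors. The first is necessary even if all hypotheses are pairwise comparisons.*

**Theorem 3.3.** *Assume $H_0$ and Conditions 1 and 2. Suppose that $m$ and $q_*$ are bounded and that the $e_{ik}^2$ are uniformly integrable over $n,i,k$. If $r\to\infty$, then $\mathcal D_1(T_n,T)\to0$, whatever the growth of $p$.*

**Remark 1.** In the block design setting of KMP, $p$ is fixed, $r\asymp n$, and the response vector has a fixed positive definite covariance matrix. Our $R$ then converges to theirs. Theorem 3.3 therefore contains their limit theorem for linear hypotheses in block designs, with no additional moment assumption.

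**Remark 2.** When $H_j$ is true, $T_{nj}$ depends on the data only through the errors. Theorems 3.1 and 3.3 thus apply to the true hypotheses in any family, regardless of the false ones.

### 3.2. Illustration of the theory for general block designs

Consider an equally replicated design with blocks of size $b$, so that $nb=pr$. For all pairwise comparisons, Theorem 3.1 gives
$$\mathcal D_1(T_n,T)=O\{(p\log^3n/n)^{1/2}\}.$$
The calibration is therefore valid for $p=o(n/\log^3n)$. A bounded number of contrasts, each possibly involving every treatment, requires only $p=o(n)$. For the test of no treatment effect, the rank is $p-1$ and (2) reads $p=o(n^{2/3})$.

In a balanced incomplete block design, $r\ge(p-1)/(b-1)$, so the second term of $\epsilon_n$ is dominated by the first. Also $n=O(r^2)$. For bounded block size, any polynomially large family of linear hypotheses is then calibrated correctly as $n\to\infty$, with no further condition on $p$ or on the ranks.

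## 4. Empirical likelihood-based multiple testing

The AMC procedure of KMP, with the observed replications in place of their limiting proportions, takes the following form. Estimate $M$ by
$$\widehat M_{kl}=\frac1{r_kr_l}\sum_{i\in\mathcal B_k\cap\mathcal B_l}(X_{ik}-\bar X_k)(X_{il}-\bar X_l).$$
Given the data, draw $\widehat U\sim N(0,\widehat M)$ and set
$$\widehat T_j=(J_j\widehat U)^\top(J_j\widehat MJ_j^\top)^{+}(J_j\widehat U),$$
where $+$ denotes the Moore–Penrose inverse.

Fix continuous, strictly increasing functions $f_j$. The identity gives a common cutoff, and the $\chi^2_{q_j}$ distribution functions give common quantiles. Let $\widehat c_\alpha$ be the conditional $(1-\alpha)$ quantile of the $v$th largest $f_j(\widehat T_j)$. Reject $H_j$ if $f_j(T_{nj})>\widehat c_\alpha$.

**Theorem 4.1.** *Under Conditions 1–3, for every configuration of true and false hypotheses,*
$$\mathrm{gFWER}\le\alpha+Cv\epsilon_n.$$
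*Under $H_0$, $|\mathrm{gFWER}-\alpha|\le Cv\epsilon_n$. The constant $C$ depends only on $b$ and $K$.*

With $v=1$, inverting the tests gives simultaneous confidence regions for the $J_j\theta_0$ with coverage within $C\epsilon_n$ of $1-\alpha$. No consistency of the whole matrix $\widehat M$ is needed.

## 5. Discussion

For the designs considered here, the range of multivariate chi-square calibration is set by the replication and by the number and ranks of the hypotheses. The number of nuisance parameters plays no role.

Our results concern the block design estimating function, linear hypotheses and bounded block sizes. We have not extended the parts of the KMP theory that deal with general estimating functions, nonlinear hypotheses or the nonparametric bootstrap. The second condition in (2) comes from a shift of order $q_j/r$ in $T_{nj}$. Whether the bootstrap or a Bartlett correction removes this shift uniformly over designs remains open, as does the form of (2) under polynomial moment assumptions.

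## Appendix

### A.1. Notation and standard inequalities

We write $\lesssim$ for inequality up to a constant depending on $b$ and $K$. The symbol $|\cdot|$ denotes the Euclidean or operator norm, $|\cdot|_F$ the Frobenius norm, and $\|Y\|_s=(E|Y|^s)^{1/s}$. Sums and maxima over $(i,k)$ run over pairs with $k\in i$. For $y\in\mathbb R^n$, put $y_{[k]}=\sum_{i\in\mathcal B_k}y_i$.

Let $\tilde u_k$ be the $k$th column of $M^{-1/2}$ divided by $r_k$, so that
$$Y=M^{-1/2}\bar e=\sum_{i,k}\tilde u_ke_{ik}.$$
Condition 2 gives $M\succeq K^{-1}\operatorname{diag}(r_k^{-1})$, and hence $\sum_kr_k\tilde u_k\tilde u_k^\top\preceq KI$.

Fix a $d\times p$ matrix $O$ with orthonormal rows, such as an $O_j$. Define
$$u_k=O\tilde u_k,\qquad \psi_i=\sum_{k\in i}u_ke_{ik},\qquad Z=OY=\sum_i\psi_i,\qquad h_i=\sum_{k\in i}|u_k|^2.$$
Then $\operatorname{Var}(Z)=I_d$ and $\sum_kr_ku_ku_k^\top\preceq KI$. Consequently,
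$$\sum_{i,k}(u_k^\top z)^2\lesssim|z|^2,\qquad \Big|\sum_{i,k}y_{ik}u_k\Big|^2\lesssim\sum_{i,k}y_{ik}^2,\qquad h_i\lesssim\frac1r,\qquad \sum_ih_i\lesssim d.\tag{3}$$
In particular, $|\sum_ky_ku_k|^2\lesssim\sum_ky_k^2/r_k$. These bounds also hold for the $\tilde u_k$, with $d=p$. Under Condition 3, $Z$ is sub-Gaussian: $\|z^\top Z\|_s\lesssim\sqrt s\,|z|$ for all $z$ and $s\ge1$.

We use the following known results, for $s\ge2$.

* **(F1) Sub-Gaussian comparison** (Vershynin 2018, Theorems 8.5.5 and 8.6.1). If $Z$ is sub-Gaussian as above, $G$ is standard normal and $N$ is a seminorm, then $\|N(Z)\|_s\lesssim EN(G)+\sqrt s\sup_{|z|=1}N(z)$.
* **(F2) Bernstein's inequality.** For independent centered $Y_i$ with sub-exponential norms at most $a_i$, $\|\sum_iY_i\|_s\lesssim\sqrt s\,|a|+s\max_ia_i$.
* **(F3) Decoupling** (Vershynin 2018, Section 6.1). Let $(Y_i,W_i)$ be independent pairs of centered vectors, let $B$ be a vector-valued bilinear map, and let $W'$ be an independent copy of $\sum_iW_i$. Then $\|\sum_{i\ne j}B(Y_i,W_j)\|_s\le4\|B(\sum_iY_i,W')\|_s$.
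* **(F4) Efron–Stein moment inequality** (Boucheron et al. 2005, Theorem 2). Let $F$ be a function of independent arguments, and let $F_i$ be its value when the $i$th is replaced by an independent copy. Then $\|F-EF\|_s\lesssim\sqrt s\,\|\{\sum_i(F_i-F)^2\}^{1/2}\|_s$.
* **(F5) Gaussian concentration** (Pisier 1986). For standard normal $G$ and locally Lipschitz $f$, $\|f(G)-Ef(G)\|_s\lesssim\sqrt s\,\|\nabla f(G)\|_s$.
* **(F6) Matrix Khintchine inequality** (Buchholz 2001, combined with symmetrization). For independent centered matrices $B_i$ and even $s$,
$$\Big\|\sum_iB_i\Big\|_s\lesssim\sqrt s\,\Big\{E\operatorname{tr}\Big(\sum_iB_i^\top B_i\Big)^{s/2}+E\operatorname{tr}\Big(\sum_iB_iB_i^\top\Big)^{s/2}\Big\}^{1/s}.$$

### A.2. The profile statistic

Put
$$a_k=u_k^\top Z,\qquad x_i=\psi_i^\top Z=\sum_{k\in i}a_ke_{ik},\qquad \omega=\max_{i,k}|a_ke_{ik}|,$$
$$S=\sum_i\psi_i\psi_i^\top,\qquad S_A=\sum_i\psi_i\psi_i^\top1(|e_i|\le A).$$
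We fix $A$ so large that $ES_A\succeq I/2$. This is possible by Condition 2 and uniform integrability of the $|e_i|^2$.

Given centered functions $\zeta_{ikl}$ of $e_i$, define a $p\times d$ matrix $\Xi$ by
$$(\Xi z)_k=r_k^{-1/2}\sum_{i\in\mathcal B_k}\sum_{l\in i}\zeta_{ikl}\,u_l^\top z.$$
Let $\Xi_1,\dots,\Xi_4$ correspond, respectively, to the centered versions of
$$e_{ik}e_{il},\qquad e_{ik}e_{il}1(|e_i|\le A),\qquad e_{il},\qquad e_{ik}1(l=k).$$
By (3),
$$|(S-I)z|\lesssim|\Xi_1z|,\qquad |S_A-ES_A|\lesssim|\Xi_2|.\tag{4}$$
Also $(\Xi_3Z)_k=x_{[k]}/\sqrt{r_k}$ and $(\Xi_4z)_k=\sqrt{r_k}\,\bar e_ku_k^\top z$. Define
$$F=|Z|^2-\sum_ix_i^2+\frac23\sum_ix_i^3,$$
$$\mathcal E=|(S-I)Z|^2+|\Xi_3Z|^2+|\Xi_4Z|^2+\sum_{i,k}(a_ke_{ik})^4.$$

The first lemma is deterministic.

**Lemma A.1.** *Let $O=O_j$ for a true hypothesis $H_j$. For each $K_1$ there are $c,C>0$, depending only on $b,K,A,K_1$, with the following property. If*
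$$\sum_{i,k}e_{ik}^2u_ku_k^\top\preceq K_1I,\qquad S_A\succeq I/4,\qquad \max(\omega,|\Xi_4|,\mathcal E/r)\le c,$$
*then $\big|T_{nj}-|Z|^2-F\big|\le C\mathcal E$.*

*Proof.* Let $\bar e_k(w)=\sum_{i\in\mathcal B_k}w_ie_{ik}/w_{[k]}$. The constraint in (1) says that $\theta_k-\theta_{0k}=\bar e_k(w)$ for each $k$. Hence $T_{nj}=\inf\{\Delta(w):\varphi(w)=0\}$, where
$$\varphi(w)=\sum_kr_ku_k\bar e_k(w)=\sum_iw_i\psi_i+\sum_ku_k\bar e_k(w)(r_k-w_{[k]}).\tag{5}$$
Put $\mathcal L(w)=\Delta(w)+2Z^\top\varphi(w)$, $w_i^0=1-x_i$ and $\bar e_k^0=\bar e_k(w^0)$. For small $c$ we have $|x_i|\le b\omega\le1/4$. The Cauchy–Schwarz inequality gives
$$\sum_kr_k(a_k\bar e_k^0)^2\lesssim|\Xi_4Z|^2+\sum_{i,k}x_i^2a_k^2e_{ik}^2\lesssim\mathcal E.\tag{6}$$
Thus $|\sum_ka_k\bar e_k^0x_{[k]}|\lesssim\mathcal E$. Expanding the logarithm and using $\sum_ix_i=|Z|^2$, we get
$$\mathcal L(w^0)=|Z|^2+F+O(\mathcal E).\tag{7}$$

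*Lower bound.* For any positive $w=w^0+\eta$, direct substitution gives
$$\mathcal L(w)-\mathcal L(w^0)=B-2\sum_i\beta_i\eta_i+2\sum_ka_k\{\bar e_k(w)-\bar e_k^0\}(x_{[k]}-\eta_{[k]}),\tag{8}$$
where
$$B=2\sum_i\Big\{\frac{\eta_i}{w_i^0}-\log\Big(1+\frac{\eta_i}{w_i^0}\Big)\Big\},\qquad \beta_i=\frac{x_i^2}{1-x_i}+\sum_{k\in i}a_k\bar e_k^0.$$
Let $\rho(y)=y^2/(1+|y|)$, which is convex. Then $B\gtrsim\sum_i\rho(\eta_i)$. Also $|\beta_i|\lesssim\omega$, and $\sum_i\beta_i^2\lesssim\mathcal E$ by (6).

Put $n_k=r_k^{-1}\sum_{i\in\mathcal B_k}|\eta_i|$. We claim that
$$|a_k\{\bar e_k(w)-\bar e_k^0\}|\lesssim\omega\min(1,n_k).$$
The bound $2\omega$ always holds, because both terms are weighted averages. If $n_k\le1/4$, then $w_{[k]}\ge r_k/2$, and the claim follows from
$$\bar e_k(w)-\bar e_k^0=w_{[k]}^{-1}\sum_{i\in\mathcal B_k}\eta_i(e_{ik}-\bar e_k^0).$$
By the claim and Jensen's inequality, the last sum in (8) is bounded in absolute value by a constant times
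$$\omega\sum_k\{x_{[k]}^2/r_k+r_k\rho(n_k)\}\le\omega\Big\{\mathcal E+b\sum_i\rho(\eta_i)\Big\}.$$
Finally, $|\beta y|\le\delta\rho(y)+\beta^2/\delta$ whenever $|\beta|\le\delta/2$. Choosing first $\delta$ and then $c$ small gives $\mathcal L(w)\ge\mathcal L(w^0)-C\mathcal E$ for every positive $w$. Therefore $T_{nj}\ge\mathcal L(w^0)-C\mathcal E$.

*Upper bound.* For $|z|\le8\sqrt{\mathcal E}$, take $\eta_i=z^\top\psi_i1(|e_i|\le A)$ and $w=w^0+\eta$. Then
$$|\eta|^2\lesssim\mathcal E,\qquad \max_i|w_i-1|\lesssim\omega+\sqrt{\mathcal E/r}\lesssim\sqrt c.$$
It follows that $\bar e_k(w)^2\lesssim\bar e_k^2+c\,r_k^{-1}\sum_{i\in\mathcal B_k}e_{ik}^2$, so $|\sum_kr_k\bar e_k(w)^2u_ku_k^\top|\lesssim c$. Moreover, $\sum_k(x_{[k]}-\eta_{[k]})^2/r_k\lesssim\mathcal E$. By (5) and Cauchy–Schwarz,
$$|\varphi(w)-(I-S)Z-S_Az|\lesssim\sqrt{c\mathcal E}.$$
For small $c$, the continuous map $z\mapsto z-S_A^{-1}\varphi(w)$ therefore sends the ball $|z|\le8\sqrt{\mathcal E}$ into itself. Brouwer's theorem gives a point with $\varphi(w)=0$. At this point $B\lesssim|\eta|^2$, so (8) yields $T_{nj}\le\mathcal L(w)\le\mathcal L(w^0)+C\mathcal E$. Now apply (7). ∎

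Through Lemma A.4, we assume Conditions 1–3 and
$$s\text{ even},\qquad \max(6,\log r)\le s\le r^{1/3},\qquad d\le r^2.\tag{9}$$
The moment bounds use the upper limit on $s$ only up to a constant factor. They therefore also hold for fixed multiples of $s$, which we use when applying Hölder's inequality. Let
$$\kappa_k=r_k^{-1}\sum_{i\in\mathcal B_k}(1+|e_i|)^6.$$

**Lemma A.2.**

*(a) For any nonnegative random variables $Y_{ik}$,*
$$\Big\|\sum_{i,k}Y_{ik}u_ku_k^\top\Big\|_s+r\Big\|\max_{i,k}|u_k|^2Y_{ik}\Big\|_s\lesssim\max_{i,k}\|Y_{ik}\|_s.$$

*(b) $\|\kappa_k\|_s\lesssim1$ and $\|\sum_ih_i(1+|e_i|)^6\|_s\lesssim d$.*

*(c) For $\Xi\in\{\Xi_1,\dots,\Xi_4\}$, $\|\Xi\|_s^2\lesssim s/r$ and $\|\Xi Z\|_s^2\lesssim(d+s^2)/r$.*

*(d) $\|\sum_kr_k\kappa_ka_k^4\|_s\lesssim(d+s^2)/r$.*

*Proof.* (a) For unit $z$, apply Hölder's inequality with the weights $(u_k^\top z)^2$, whose sum is bounded by (3). Together with $r|u_k|^2\lesssim1$, this bounds both random quantities by a constant times $(\sum_{i,k}r|u_k|^2Y_{ik}^s)^{1/s}$. Its $L^s$ norm is $\lesssim(rd)^{1/s}\max\|Y_{ik}\|_s$, and $(rd)^{1/s}\le e^3$.

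(b) Apply (F1) to the $\ell_6$ norm of $(e_{il})_{i\in\mathcal B_k,\,l\in i}$. This gives $\|\kappa_k\|_s\lesssim1+s^3/r_k\lesssim1$. The second sum equals $\sum_kr_k|u_k|^2\kappa_k$, so its bound follows from (3).

(c) Write $\Xi=\sum_iB_i$, where $B_i$ is the contribution of block $i$. We have $|\zeta_{ikl}|\lesssim(1+|e_i|)^2$, and $B_i$ has at most $b$ nonzero rows. Hence
$$\sum_iB_i^\top B_i\preceq\frac Cr\sum_kr_k\kappa_ku_ku_k^\top,\qquad \sum_iB_iB_i^\top\preceq C\operatorname{diag}\Big\{r_k^{-1}\sum_{i\in\mathcal B_k}h_i(1+|e_i|)^4\Big\}.$$
The $k$th diagonal entry is at most $r^{-1}\pi_k^{1/3}\kappa_k^{2/3}$, where $\pi_k=r_k^{-1}\sum_{i\in\mathcal B_k}(rh_i)^3$. By (3), $\pi_k\lesssim1$ and $\sum_k\pi_k\lesssim d$. By (a), (b) and $s\ge6$, both expected traces in (F6) are at most $d(C/r)^{s/2}$. This proves the first bound.

Next, (b) gives $\|\sum_i|B_i|_F^2\|_s\lesssim d/r$. For a fixed matrix $H$, (F2) gives $\|\operatorname{tr}(H^\top\Xi)\|_s\lesssim s|H|_F/\sqrt r$. Expand $|\Xi|_F^2$ and apply (F3) to its off-diagonal part. Then $y=\||\Xi|_F\|_{2s}$ satisfies $y^2\lesssim d/r+sy/\sqrt r$, so $y^2\lesssim(d+s^2)/r$. By (F3) and (F1),
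$$\Big\|\sum_{i\ne j}B_i\psi_j\Big\|_s\lesssim y+\sqrt s\,\|\Xi\|_s\lesssim\sqrt{(d+s^2)/r}.$$
For the diagonal part, Cauchy–Schwarz in each row gives $|\sum_iB_i\psi_i|^2\lesssim\sum_ih_i^2(1+|e_i|)^6$. By (b), this has $L^s$ norm $\lesssim d/r$.

(d) Let $Q=\sum_kr_ka_k^4$. Applying (F1) to the seminorm $\{\sum_kr_k(u_k^\top z)^4\}^{1/4}$ gives $\|Q\|_{3s}\lesssim(d+s^2)/r$. By the inequalities of Jensen and Hölder,
$$E\Big(\sum_kr_k\kappa_ka_k^4\Big)^s\le\sum_kE(Q^{s-1}r_ka_k^4\kappa_k^s)\le\|Q\|_{3s}^{s-1}\sum_k\|r_ka_k^4\|_3\|\kappa_k\|_{3s}^s.$$
Since $\sum_k\|r_ka_k^4\|_3\lesssim d/r$, the result follows. ∎

**Lemma A.3.** *There is $c>0$ such that, if also $s^3\le cr$ and $d\le cr^2$, then for a true $H_j$ and $O=O_j$, with probability at least $1-Ce^{-s}$,*
$$\big|T_{nj}-|Z|^2\big|\lesssim\min\Big\{|Z|^2\sqrt{s/r},\ \ d/r+\sqrt{s(d+s^2)/r}\Big\}.$$

*Proof.* Put $\Lambda=|\sum_kr_k\kappa_ku_ku_k^\top|$, so that $|S|\lesssim\Lambda$. Lemma A.2, together with (4) and $\|a_k\|_s\lesssim\sqrt s\,|u_k|$, gives
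$$\|\Lambda\|_s\lesssim1,\qquad \|\max_k|a_k|\|_s\lesssim\sqrt{s/r},\qquad \|\omega\|_s\lesssim s/\sqrt r,\qquad \|\mathcal E\|_s\lesssim(d+s^2)/r.$$
By Markov's inequality, a variable exceeds $e$ times its $L^s$ norm with probability at most $e^{-s}$. Thus, for small $c$, Lemma A.1 applies with probability at least $1-Ce^{-s}$. The first bound follows from
$$|F|\lesssim(|\Xi_1|+\Lambda\max_k|a_k|)|Z|^2,\qquad \mathcal E\lesssim\Big(\sum_{t=1}^4|\Xi_t|^2+\Lambda\max_ka_k^2\Big)|Z|^2.$$
For the second bound it suffices to prove
$$|EF|\lesssim d/r,\qquad \|F-EF\|_s\lesssim\sqrt{s(d+s^2)/r}.\tag{10}$$

Let $V_i=E\psi_i\psi_i^\top$. Writing $x_i=|\psi_i|^2+\sum_{l\ne i}\psi_l^\top\psi_i$, we obtain
$$Ex_i^2=E|\psi_i|^4+\operatorname{tr}(V_i-V_i^2),$$
$$Ex_i^3=E|\psi_i|^6+3E\{|\psi_i|^2\psi_i^\top(I-V_i)\psi_i\}+\sum_{l\ne i}E(\psi_l^\top\psi_i)^3.$$
Conditioning on $\psi_i$ and using (3) bounds the last sum in absolute value by $Cr^{-1/2}E|\psi_i|^3\lesssim h_i/r$. All other terms except $\operatorname{tr}V_i$ are $O(h_i^2)$. Since $\sum_i\operatorname{tr}V_i=d=E|Z|^2$, the bound on $EF$ follows.

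For concentration, let $(e_i')$ be an independent copy of $(e_i)$, and form $\psi_i'$ and $S'$ from it. Put $\delta_i=\psi_i'-\psi_i$ and $x_i'=Z^\top\psi_i'$. Let $f(y)=-y^2+2y^3/3$ and $\Psi(z)=|z|^2+\sum_lf(z^\top\psi_l)$. Replacing block $i$ changes $F$ by
$$F_i-F=\{\Psi(Z+\delta_i)-\Psi(Z)\}+f(x_i'+\delta_i^\top\psi_i')-f(x_i+\delta_i^\top\psi_i).$$
Let $\Omega=1+|S|+|S'|+\max_i(|x_i|+|x_i'|)$. The term in braces is $\nabla\Psi(Z)^\top\delta_i+O(\Omega^2|\delta_i|^2)$, and
$$|\nabla\Psi(Z)|^2=4\Big|(I-S)Z+\sum_lx_l^2\psi_l\Big|^2\lesssim\Omega\mathcal E.$$
Using $|\sum_i\delta_i\delta_i^\top|\lesssim\Omega$ and $|f(y)|\le(1+|y|)y^2$, we get
$$\sum_i(F_i-F)^2\lesssim\Omega^4\Big\{\mathcal E+\sum_i(x_i'^4+|\psi_i|^4+|\psi_i'|^4)\Big\}.$$
The proofs of Lemma A.2(a) and (d) use only marginal moment bounds. They therefore also apply when $e_i'$ replaces $e_i$ and $a_k$ is unchanged. Hence $\|\Omega\|_s\lesssim1$, and the right side has $L^s$ norm $\lesssim(d+s^2)/r$. Now (F4) gives (10). ∎

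### A.3. Gaussian coupling and anti-concentration

The next proof follows the transport approach of Otto and Villani (2000) and the exchangeable-pair approach of Bonis (2020) and Fang and Koike (2023). In place of a Hermite series, we use the bounded acceptance function of Barker (1965). We also follow each quadratic form along the path, rather than bounding the distance between its endpoints. This is what permits ranks larger than $r$.

**Lemma A.4.** *There is a coupling of $Y$ with $G^\dagger\sim N(0,I_p)$ such that, for all $s$ and $O$ satisfying (9),*
$$\|z^\top(Y-G^\dagger)\|_s\lesssim s/\sqrt r\qquad\text{for every unit }z\in\mathbb R^p,\tag{11}$$
$$\big\||OY|^2-|OG^\dagger|^2\big\|_s\lesssim s\sqrt{d/r}\qquad\text{if }d\ge s.\tag{12}$$

*Proof. Step 1: construction.* Let $G\sim N(0,I_p)$ be independent of the data, and put $U_t=Y\cos t+G\sin t$ for $0\le t\le\pi/2$. The laws of $U_t$ solve the continuity equation with the square-integrable velocity field $y\mapsto E(\dot U_t\mid U_t=y)$.

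The superposition principle (Ambrosio et al. 2008, Theorem 8.2.1) then provides a random absolutely continuous integral curve of this field whose time-$t$ law is that of $U_t$. Its endpoints define the coupling, which can be realized on an extension of the space carrying the data. For linear or quadratic $f$, Minkowski's inequality gives
$$\|f(Y)-f(G^\dagger)\|_s\le\int_0^{\pi/2}\big\|E\{\nabla f(U_t)^\top\dot U_t\mid U_t\}\big\|_s\,dt.\tag{13}$$

*Step 2: the velocity.* Fix $0<t<\pi/2$ and let $\sigma=\tan t$. With independent copies $e_i'$, define
$$D_i=\sum_{k\in i}\tilde u_k(e_{ik}'-e_{ik}),\qquad \ell_i=\frac{D_i^\top G}{2\sigma}-\frac{|D_i|^2}{4\sigma^2}.$$
Let $\phi$ be the $N(0,\sigma^2I)$ density. Given all the errors, the density of $Y+\sigma G$ at $y$, multiplied by $1+\tanh\ell_i$, equals
$$\frac{2\phi(y-Y)\phi(y-Y-D_i)}{\phi(y-Y)+\phi(y-Y-D_i)}.$$
This is symmetric under interchange of $e_i$ and $e_i'$, whereas $D_i$ changes sign. Thus $E\{D_i(1+\tanh\ell_i)\mid U_t\}=0$. Since $E(\sum_iD_i\mid U_t)=-E(Y\mid U_t)$ and $\dot U_t=(G-\sigma Y)\cos t$, it follows that
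$$E(\dot U_t\mid U_t)=\cos t\;E(\mathcal A\mid U_t),\qquad \mathcal A=G-\sigma\sum_iD_i\tanh\ell_i.\tag{14}$$

Put $y_i=-\sigma OD_i\tanh\ell_i$ and $\bar y_i=E(y_i\mid G)$. Decompose
$$O\mathcal A=\mu+N,\qquad \mu=OG+\sum_i\bar y_i,\qquad N=\sum_i(y_i-\bar y_i).$$
Let $\gamma_i=r^{-1/2}+\sum_{k\in i}|\tilde u_k^\top G|$. The function $|\tanh y|$ is subadditive and at most $\min(|y|,|y|^{1/2})$. Hence
$$\sigma|\tanh\ell_i|\le(|D_i^\top G|+|D_i|)/2\lesssim\gamma_i|e_i'-e_i|.\tag{15}$$
By Lemma A.2(a), the variable
$$\Gamma=\Big|\sum_{i,k}\gamma_i^4u_ku_k^\top\Big|^{1/4}+\sqrt r\max_{i,k}\gamma_i|u_k|$$
satisfies $\|\Gamma\|_s\lesssim\sqrt{s/r}$. Cauchy–Schwarz gives $\sum_{i,k}\gamma_i^2(u_k^\top z)^2\lesssim\Gamma^2|z|^2$. Thus (15) and (F2) yield
$$\{E(|z^\top N|^s\mid G)\}^{1/s}\lesssim\sqrt s\,\Gamma|z|.\tag{16}$$

Each $D_i$ is symmetric, and $\sum_iED_iD_i^\top=2I$. Therefore $\mu=\sigma\sum_iE\{OD_i(\ell_i-\tanh\ell_i)\mid G\}$, and its Jacobian with respect to $G$ is
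$$\partial\mu=\tfrac12\sum_iE(OD_iD_i^\top\tanh^2\ell_i\mid G).$$
By (15), (3) and Cauchy–Schwarz, $|\partial\mu|\lesssim\Gamma^2/\sigma^2$. Also $E\mu=0$, by (14). Set $\beta=s/(r\sigma^2)$. Then (F5) gives
$$\|\partial\mu\|_s\lesssim\beta,\qquad \|z^\top\mu\|_s\lesssim\sqrt s\,\beta|z|,\qquad \|\mu\|_s\lesssim(\sqrt d+\sqrt s)\beta.\tag{17}$$
For the last bound, apply (F5) with exponent 2 to each coordinate to get $E|\mu|\lesssim\sqrt d\,\beta$, and then apply it to $|\mu|$.

*Step 3: linear forms.* Take $O=z^\top$ and $t_0=\sqrt{s/r}$. For $t\le t_0$, the integrand in (13) is $\lesssim\sqrt s$, by sub-Gaussianity. For $t>t_0$, it is $\lesssim s/\sqrt r+\sqrt s\,\beta$, by (14), (16) and (17). Since $\sigma\ge t$, integration gives (11).

*Step 4: quadratic forms.* Suppose that $d\ge s$, so that $\|Z\|_s+\|OG\|_s\lesssim\sqrt d$. We have
$$(OU_t)^\top O\dot U_t=(|OG|^2-|Z|^2)\sin t\cos t+Z^\top OG\cos2t.$$
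This has mean zero and $L^s$ norm $\lesssim\sqrt{sd}$. Here $|Z|^2-d$ is bounded by (F2) on the diagonal and by (F3) off the diagonal. Thus the interval $t\le t_0$ contributes $\lesssim s\sqrt{d/r}$ to (13).

For $t>t_0$, put $W=(OU_t)^\top O\mathcal A$. It has mean zero by (14). With $\nu=\sum_iE(\psi_i^\top y_i\mid G)$,
$$\begin{aligned}W={}&Z^\top\mu\cos t+(OG)^\top N\sin t+\cos t\sum_{i\ne l}\psi_i^\top(y_l-\bar y_l)\\&+\cos t\Big\{\sum_i\psi_i^\top(y_i-\bar y_i)-\nu\Big\}+\big\{(OG)^\top\mu\sin t+\nu\cos t\big\}.\end{aligned}$$
We bound the five terms in $L^s$.

The first is $\lesssim\sqrt{sd}\,\beta$, by conditioning on $G$ and using (17). The second is $\lesssim s\sqrt{d/r}$, by (16). The third has the same bound, by (F3) conditionally on $G$ and then (16).

For the fourth, $|\psi_i^\top(y_i-\bar y_i)|\lesssim h_i\gamma_i(1+|e_i|+|e_i'|)^3$. Conditional use of (F4), followed by Minkowski's inequality, gives the bound
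$$\sqrt s\,\Big(\sum_ih_i^2\cdot\frac sr\cdot s^3\Big)^{1/2}\lesssim\frac{s^{5/2}\sqrt d}{r}\le s\sqrt{d/r}.$$

The fifth term is $E(W\mid G)$ and so has mean zero. We have
$$\nabla\nu=-\tfrac12\sum_iE\{(\psi_i^\top OD_i)(1-\tanh^2\ell_i)D_i\mid G\},$$
so $|\nabla\nu|^2\lesssim\sum_ih_i^2\lesssim d/r$ by (3). The gradient of $(OG)^\top\mu$ has norm at most $|\mu|+|OG||\partial\mu|$. By (17) and (F5), the fifth term is $\lesssim\sqrt{sd}\,\beta+\sqrt{sd/r}$.

Altogether, $\|W\|_s\lesssim\sqrt d\,(s/\sqrt r+\sqrt s\,\beta)$. Integrating as in Step 3 proves (12). ∎

The last lemma adapts to norms of projections the monotonicity arguments of Nazarov (2003), Chernozhukov et al. (2015) and Kozbur (2021).

**Lemma A.5.** *Let $T$ be as in Definition 1, and suppose that $P(\max_j|\sqrt{T_j'}-\sqrt{T_j}|>\eta)\le\delta$. Then, for an absolute constant $C$,*
$$\mathcal D_v(T',T)\le\delta+Cv\eta\sqrt{\log(2m)}.$$

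*Proof.* Assume $\eta\le1$ and put $\rho_j=|O_jG|$. Indices with threshold $+\infty$ can be discarded. It suffices to bound, for arbitrary real $y_j$, the probability that the $v$th largest score $\rho_j-y_j$ lies in $(0,\eta]$.

The reciprocal of the hazard rate of the $\chi_d$ distribution at $y>0$ is
$$\int_0^\infty(1+t/y)^{d-1}e^{-yt-t^2/2}\,dt.$$
The integrand decreases in $y$. For $y\ge\sqrt d$, it is at least $\exp[-t\{2(y-\sqrt d)+1\}-t^2]$, since $\log(1+u)\ge u-u^2/2$. The hazard rate is therefore at most $C\{1+(y-\sqrt d)_+\}$.

Let $A_j$ be the event that score $j$ is positive and is among the $v$ largest, with ties broken by index. Then $\sum_jP(A_j)\le v$. Condition on $(I-O_j^\top O_j)G$ and on the direction of $O_jG$, which are jointly independent of $\rho_j$. Every other $\rho_l$ is then a 1-Lipschitz function of $\rho_j$. Hence $A_j$ corresponds to an upper half-line of values of $\rho_j$, contained in $(y_j,\infty)$. With $t_j=(y_j-\sqrt{q_j})_+$, this gives
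$$P(A_j,\ \rho_j\le y_j+\eta)\le P(A_j)\,P(\rho_j\le y_j+\eta\mid\rho_j>y_j)\le C\eta(1+t_j)P(A_j).$$
Now sum over $j$. Indices with $t_j\le\sqrt{2\log(2m)}$ contribute at most $Cv\eta\sqrt{\log(2m)}$. For the others, Gaussian concentration gives $P(A_j)\le e^{-t_j^2/2}$, so they contribute at most $C\eta\sqrt{\log(2m)}$. ∎

### A.4. Proofs of the theorems

*Proof of Theorem 3.1.* We may assume that $\epsilon_n$ is below a small constant. Let $s$ be the least even integer not below $\log(2mr)$. Then Lemmas A.3 and A.4 apply to every $O_j$. Put $Z_j=O_jY$ and $T_j=|O_jG^\dagger|^2$. For each $j$, the following statements hold outside an event of probability $Ce^{-s}$.

If $q_j\ge16s$, the chi-square lower tail bound gives $T_j\ge q_j/2$. By (12) and Lemma A.3,
$$\big||Z_j|^2-T_j\big|\lesssim s\sqrt{q_j/r},\qquad |T_{nj}-T_j|\lesssim q_j/r+s\sqrt{q_j/r}.$$

If $q_j<16s$, apply (11) on a $1/2$-net of the unit sphere of $\mathbb R^{q_j}$ with at most $5^{q_j}$ points. This gives $|Z_j-O_jG^\dagger|\lesssim s/\sqrt r$. Also $|Z_j|\lesssim\sqrt s$, so the first bound of Lemma A.3 gives $|\sqrt{T_{nj}}-|Z_j||\lesssim s/\sqrt r$.

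By a union bound, with probability at least $1-C/r$,
$$\max_j\big||Z_j|-\sqrt{T_j}\big|\lesssim\frac s{\sqrt r},\qquad \max_j\big|\sqrt{T_{nj}}-\sqrt{T_j}\big|\lesssim\frac s{\sqrt r}+\frac{\sqrt{q_*}}r.\tag{18}$$
Lemma A.5 completes the proof. ∎

*Proof of Theorem 3.2.* Sufficiency follows from Theorem 3.1. For necessity, we work along subsequences and use that $\mathcal D^*$ is nondecreasing in $m$ and $q_*$. Take blocks of size one, $r_k=r$ and $\theta_0=0$. By (1), $l_n(\theta)$ is then a sum of one-sample statistics. For two-point errors, each of these is the binomial deviance, provided both values are observed.

*Case 1: $\log m/r^{1/3}$ is bounded away from zero.* Choose $c>0$ such that $N=\lfloor\exp(cr^{1/3})\rfloor$ satisfies $N^2\le m$, and put $L=\log N$. Take two groups of $N$ treatments. Errors in the first group equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise. Errors in the second equal $\pm2$ with equal probabilities. Conditions 1–3 hold. Test $\theta_k=\theta_l$ for all $k$ in the first group and $l$ in the second.

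Put $z_k=\sqrt r\,\bar e_k$ and $z_l=-\sqrt r\,\bar e_l/2$, and let $y_k,y_l$ be the hypothesized means on the same scales. The constraint is $ay_k+2ay_l=0$, where $a=1/\sqrt5$.

For a standardized two-point law with skewness $\gamma$, the deviance is
$$2\int_y^z\frac{z-t}{1+\gamma t/\sqrt r-t^2/r}\,dt=(z-y)^2\Big\{1-\frac{\gamma(z+2y)}{3\sqrt r}+O(L/r)\Big\},\tag{19}$$
uniformly for $|y|,|z|=O(\sqrt L)$. The skewness is $1/\sqrt2$ in the first group and zero in the second. Below, $\gamma=1/\sqrt2$.

Let $\varrho(j)$ be the signed root of the binomial deviance, at the true success probability, when the count is $j$. Zubkov and Serov (2013) show that
$$\Phi\{\varrho(j)\}\le P(\text{count}\le j)\le\Phi\{\varrho(j+1)\},\qquad 1\le j\le r-2.$$
The increments of $\varrho$ are $O(r^{-1/2})$ when $j/r$ is near the success probability. Quantile coupling therefore provides independent standard normal $G_k,G_l$, each within $O(r^{-1/2})$ of the corresponding signed root. This holds simultaneously on the event that all these normal variables are at most $2\sqrt L$ in absolute value, which has probability tending to one. On this event, (19) at $y=0$ and $L^3\asymp r$ give
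$$z_k=G_k+\frac{\gamma G_k^2}{6\sqrt r}+O(r^{-1/2}),\qquad z_l=G_l+O(r^{-1/2}).$$

The deviance is at least a constant times $(z-y)^2$, so the constrained minimizer lies in the range of (19). The cubic term in (19) has gradient $O(L/\sqrt r)$. Evaluating at the minimizer of the quadratic part therefore incurs an error $O(L^2/r)=o(1)$. With $w=az_k+2az_l$, that minimizer has $y_k=z_k-aw$. Writing $W=aG_k+2aG_l$, we obtain, uniformly in $k,l$,
$$\begin{aligned}T_{n,kl}&=w^2-\frac{\gamma a^2w^2(3z_k-2aw)}{3\sqrt r}+o(1)\\&=W^2+\frac{\gamma aW(G_k-aW)(G_k-2aW)}{3\sqrt r}+o(1).\end{aligned}\tag{20}$$

The vector of the $W^2$ has exactly the law of $T$. The cubic term in (20) is bounded, so only pairs with $W^2\ge\max W^2-O(1)$ affect the maximum. For these pairs, $(G_k,G_l)/\sqrt{2L}$ approaches $(1,1)$ or $(-1,-1)$. The cubic term then approaches $-c'$ or $c'$, respectively, where $c'=2\gamma(2c)^{3/2}/125>0$.

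Let $Q_\pm=\{a\max_k(\pm G_k)+2a\max_l(\pm G_l)\}^2$. We have shown that
$$\max T_{n,kl}=\max(Q_+-c',\,Q_-+c')+o_P(1),\qquad \max W^2=\max(Q_+,Q_-).$$
Gaussian maxima and minima have independent Gumbel limits. After a common centering, $Q_+$ and $Q_-$ thus converge to independent variables with the same continuous distribution function $H$, and $0<H<1$.

If $\mathcal D_1(T_n,T)\to0$, then $H(x+c')H(x-c')=H(x)^2$ for every $x$. This makes $\log H(x+jc')$ affine in the integer $j$. It tends to zero as $j\to\infty$, so it vanishes identically, contradicting $H<1$.

*Case 2: $\log m=o(r^{1/3})$, but $q_*\log(2m)/r^2$ is bounded away from zero.* Take $d=\lfloor cr^2/\log(2m)\rfloor\le q_*$ for a small $c>0$. Use $md$ treatments with symmetric errors $\pm1$, divided into $m$ groups of size $d$. Let $H_j$ state that all means in group $j$ vanish.

The one-sample statistic is either infinite or equal to
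$$r\{(1+\bar e_k)\log(1+\bar e_k)+(1-\bar e_k)\log(1-\bar e_k)\}\ge r(\bar e_k^2+\bar e_k^4/6).$$
By Cauchy–Schwarz, $T_{nj}\ge f(|Z_j|^2)$, where $f(x)=x+x^2/(6rd)$. Let $H$ now be the $\chi^2_d$ distribution function. The $T_j$ are independent, so the first bound in (18) and Lemma A.5 give
$$\mathcal D_1(T_n,T)\ge H\{f(x)\}^m-H(x)^m-o(1),$$
uniformly in $x\ge0$.

Choose $x$ with $1-H(x)=1/(4m)$. Since $d/\log(4m)\to\infty$, chi-square tail bounds give $0<x-d\lesssim\sqrt{d\log(4m)}$. The function $\lambda=-\log(1-H)$ is convex, because the density is log-concave. Also $\lambda(d)\le\log3$ eventually. Therefore
$$\lambda\{f(x)\}-\lambda(x)\ge\frac d{6r}\cdot\frac{\log(4m/3)}{x-d}\gtrsim\frac{\sqrt{d\log(2m)}}r.$$
The left side is thus at least some $c'>0$. It follows that
$$H\{f(x)\}^m-H(x)^m\ge mH(x)^{m-1}[H\{f(x)\}-H(x)]\ge\tfrac3{16}(1-e^{-c'}).$$
Hence $\mathcal D^*$ does not tend to zero. ∎

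*Proof of Theorem 3.3.* Fix $j$. By (3) and uniform integrability, for every $\delta>0$,
$$\sum_iE\{h_i|e_i|^2\,1(h_i|e_i|^2>\delta)\}\to0.$$
This Lindeberg condition gives $\max_ih_i|e_i|^2\to0$, $S\to I$ and $S_A-ES_A\to0$ in probability. Taking expectations shows that $Z$ and $\sum_ih_i|e_i|^2$ are $O_P(1)$, and that $E(|\Xi_3|_F^2+|\Xi_4|_F^2)=O(1/r)$.

Hence $\omega$, $|\Xi_4|$, $\mathcal E$ and $F$ tend to zero in probability. Lemma A.1, with $K_1$ arbitrarily large, gives $T_{nj}=|O_jY|^2+o_P(1)$.

Every subsequence has a further subsequence along which $m$ and $q$ are constant and $R$ converges. By the Lindeberg–Feller theorem, $T_n$ and $T$ have the same weak limit along it. This limit has continuous marginals, so both joint distribution functions converge uniformly. ∎

*Proof of Theorem 4.1.* Again assume that $\epsilon_n$ is small, and choose $s$ as in the proof of Theorem 3.1. Let $\widehat S=M^{-1/2}\widehat MM^{-1/2}$ and fix $O=O_j$.

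Put $t_i=\max_{k\in i}|\bar e_k|$. Replacing errors by residuals changes $e_{ik}e_{il}$ by at most $2t_i|e_i|+t_i^2$. By (3) and Cauchy–Schwarz,
$$|(\widehat S-I)O^\top z|^2\lesssim|\Xi_1z|^2+\sum_lr_l\chi_l(u_l^\top z)^2,\qquad \chi_l=r_l^{-1}\sum_{i\in\mathcal B_l}(t_i^2|e_i|^2+t_i^4).$$
We have $\|t_i\|_s\lesssim\sqrt{s/r}$. Cauchy–Schwarz over $i\in\mathcal B_l$ and Lemma A.2(b) then give $\|\chi_l\|_s\lesssim s/r$. By Lemma A.2(a) and (c) and a union bound, with probability at least $1-C/r$,
$$\max_j|(\widehat S-I)O_j^\top|\lesssim\sqrt{s/r}.\tag{21}$$

Fix data satisfying (21). Since $(\widehat S^{1/2}-I)^2\preceq(\widehat S-I)^2$, the matrix $\widehat S^{1/2}O_j^\top$ is within $C\sqrt{s/r}$ of $O_j^\top$ and has full column rank. Let $\widehat P_j$ be the projection onto its range, and put $P_j=O_j^\top O_j$. Then $\widehat P_j-P_j$ has trace zero, rank at most $2q_j$ and norm $\lesssim\sqrt{s/r}$.

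Realize $\widehat U=M^{1/2}\widehat S^{1/2}G$, with $G$ independent of the data. Then $\widehat T_j=|\widehat P_jG|^2$ and $T_j=|P_jG|^2$. By (F2) and (F1), with conditional probability at least $1-Ce^{-s}$,
$$|\widehat T_j-T_j|\lesssim(\sqrt{sq_j}+s)\sqrt{s/r},\qquad |(\widehat P_j-P_j)G|\lesssim(\sqrt{q_j}+\sqrt s)\sqrt{s/r}.$$
Use the first bound if $q_j\ge16s$ and the second otherwise. As in (18), $\max_j|\widehat T_j^{1/2}-T_j^{1/2}|\lesssim s/\sqrt r$ with conditional probability at least $1-C/r$. By Lemma A.5, the conditional law of $\widehat T$ is within $\delta=Cv\epsilon_n$ of the law of $T$ in the distance $\mathcal D_v$.

Let $\Pi$ be the survival function of the $v$th largest $f_j(T_j)$; it is continuous. Choose nonrandom $c_-$ and $c_+$ with $\Pi(c_-)=\alpha+2\delta$ and $\Pi(c_+)=\alpha-2\delta$. If one of these levels lies outside $(0,1)$, the corresponding inequality is trivial. On the event (21), $c_-\le\widehat c_\alpha\le c_+$. Applying Theorem 3.1 at $c_-$ and $c_+$ proves the assertion under $H_0$.

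In general, replace every $\tau_j$ by $J_j\theta_0$. This leaves the cutoff and the statistics of the true hypotheses unchanged, and it makes all hypotheses true. It can only increase the number of false rejections, which proves the first assertion. ∎
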